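# A half-dimension barrier for the joint likelihood of multiple Gaussian graphical models with common partial correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether $K$ Gaussian graphical models with common partial correlation coefficients can be fitted jointly by maximum likelihood when each sample size $n$ is below the dimension $p$. For a common precision matrix, $Kn\ge p$ is enough. For common partial correlations, we show that the likelihood is unbounded whenever $n\le p/2-\sqrt{p(\log K)/2}$. The cause is a sign pattern shared by the null spaces of the data matrices. When $K$ grows subexponentially in $p$, existence has a sharp phase transition at an explicit point between $p/2$ and $p$. Above this point, and under bounded eigenvalues, the estimator is close to an oracle that knows all variances. Finally, a correction of more than one degree of freedom per variance removes the barrier. It gives almost sure existence, and the parametric rate up to a logarithm, as soon as $n\ge C(1+p/K)$. The constant one cannot be lowered.

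*Keywords and phrases:* common substructure, Gaussian graphical model, maximum likelihood threshold, partial correlation, phase transition.

## 1. Introduction

When the same variables are measured under several experimental conditions, their Gaussian graphical models (GGMs) are often fitted together, so that each sample borrows strength from the others. A standard approach adds the log-likelihoods and penalizes disagreement between the precision matrices; see Guo et al. (2011), Hara and Washio (2013) and Danaher et al. (2014).

Liu (2017) observed that entries of a precision matrix also respond to changes in conditional variances. He therefore defined common and differential substructures through partial correlation coefficients, and recovered them by multiple testing. With $K$ equal samples, his test finds common edges that are $\sqrt K$ times weaker than those found from one sample. Ren et al. (2019) studied related tests with diverging $K$. Liu's objection suggests a simple repair of the likelihood approach, which is to tie the partial correlations instead of the precision entries. Does the repaired likelihood still pool the samples?

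To be precise, let $X_k\in\mathbb R^{n\times p}$, $1\le k\le K$, be the data matrices, where $K\ge2$ and $n<p$. Put $S_k=X_k'X_k/n$. We take the means to be zero; unknown means replace $n$ by $n-1$ in the existence results. The problem is to minimize

$$\ell(\Omega_1,\ldots,\Omega_K)=\frac1K\sum_{k=1}^K\{\operatorname{tr}(\Omega_kS_k)-\log\det\Omega_k\}\tag{1.1}$$

over the set $\mathcal M$ of positive definite matrices $\Omega_k=(\omega_{ij,k})$ for which $\rho_{ij}=-\omega_{ij,k}/\sqrt{\omega_{ii,k}\omega_{jj,k}}$ does not depend on $k$. A minimizer is called an MLE. Here the differential substructure is empty, which is the case most favorable to pooling.

This model goes back at least to Manly and Rayner (1987), and ties between partial correlations within one graph were studied by Højsgaard and Lauritzen (2008). Sample sizes needed for a Gaussian MLE have been investigated under zero constraints (Buhl 1993, Uhler 2012), linear ties between precision entries (Uhler 2012, Homs et al. 2026) and Kronecker structure (Drton et al. 2021). For a single graph, Carter et al. (2024) penalize partial correlations together with the logarithms of the diagonal entries. Carter (2025) shows that a sufficiently heavy diagonal term gives existence when $n<p$. We know of no earlier result on how pooling affects existence in $\mathcal M$.

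The answer differs greatly from the count $n\ge p/K$. For example, with $p=200$ and $n=70$, three conditions suffice for a common precision matrix. In $\mathcal M$ the likelihood is almost surely unbounded even with ten thousand conditions. We identify the obstruction, locate the sample size at which it disappears, and find the smallest degrees-of-freedom correction that removes it.

The closest precedent for our phase transition is that of Candès and Sur (2020) for logistic regression. As in that work, we draw on Cover (1965) and on the conic geometry of Gordon (1988) and Amelunxen et al. (2014). Here there are $2^p$ competing cones, and the likelihood is not concave. The connection between diagonal rescaling and sign vectors is familiar in other fields; see Müller et al. (2016).

Section 2 describes the estimators, Section 3 states the results, and Section 4 discusses extensions and open points. Proofs are in Section 5. We write $\operatorname{av}_k$ for $K^{-1}\sum_{k=1}^K$, $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. Put $N=Kn$ and $\bar S=\operatorname{av}_kS_k$. The positive constants $c$ and $C$ may change from line to line.

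## 2. Methodology

### 2.1. Joint likelihood estimation

A point belongs to $\mathcal M$ exactly when $\Omega_k=D_kWD_k$, where $W\succ0$ and $D_k=\operatorname{diag}(d_{k1},\ldots,d_{kp})\succ0$. Equivalently, the $K$ distributions have the same correlation matrix. Define

$$M(D)=\operatorname{av}_kD_kS_kD_k,\qquad F(D)=\log\det M(D)-\operatorname{av}_k\log\det D_k^2.\tag{2.1}$$

If $M(D)\succ0$, the optimal $W$ for given $D$ is $M(D)^{-1}$, and the resulting value of $\ell$ is $p+F(D)$. Multiplying all $D_k$ by one positive diagonal matrix leaves $F$ unchanged. We may therefore impose one normalization for each variable.

For $\sigma\in\{-1,1\}^p$, let $O_\sigma=\{u:\sigma_iu_i\ge0\text{ for all }i\}$. Call sample $k$ *blind to* $\sigma$ if $X_ku=0$ for some nonzero $u\in O_\sigma$. The statistic that governs existence is

$$H=\max_\sigma\operatorname{Card}\{k:\text{sample }k\text{ is blind to }\sigma\}.\tag{2.2}$$

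It does not depend on the units of measurement in any sample.

### 2.2. Degrees-of-freedom correction

For $\kappa\ge0$, the *corrected estimator* minimizes

$$\ell_\kappa=\ell+\frac{\kappa}{n}\operatorname{av}_k\sum_{i=1}^p\log\omega_{ii,k}\tag{2.3}$$

over $\mathcal M$. The added term has the form used by Carter et al. (2024). It changes only by a constant when variables are rescaled, so the estimated partial correlations remain free of units. For a single variable, (2.3) estimates each variance by the sum of squares divided by $n-\kappa$. Thus $\kappa$ counts the degrees of freedom given up per variance.

## 3. Theoretical results

We use three conditions.

**(C1).** Any $n$ columns of each $X_k$ are linearly independent.

**(C2).** All rows are independent, and those of $X_k$ follow $N(0,\Sigma_k)$. The matrices $\Sigma_k\succ0$ have a common correlation matrix $R$.

**(C3).** The eigenvalues of $R$ lie in $[1/c_0,c_0]$ for a constant $c_0$.

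Condition (C1) holds almost surely whenever the data have a density. None of the results assumes sparsity.

### 3.1. Existence results

**Theorem 3.1.** *Suppose that (C1) holds.*

*(i) If $H=K$, then $\inf_{\mathcal M}\ell=-\infty$.*

*(ii) If $H/K<n/p$, then an MLE exists.*

*In particular, if $K=2$ and $2n\ne p$, an MLE exists if and only if the two samples are not blind to a common sign pattern.*

Let $Q_{n,p}=\mathsf P\{\operatorname{Bin}(p-1,1/2)\le n-1\}$.

**Corollary 3.1.** *If $KQ_{n,p}<1$, then $\inf_{\mathcal M}\ell=-\infty$ for every data set satisfying (C1). This is the case when $n\le p/2-\sqrt{p(\log K)/2}$.*

Unboundedness persists in every model containing $\mathcal M$, and hence for any differential substructure. It also survives lasso, group and fused penalties on the partial correlations, because these penalties are bounded.

The actual transition depends on $R$. The statistical dimension of a closed convex cone $\mathcal C\subset\mathbb R^p$ is $\operatorname{sd}(\mathcal C)=\mathsf E\|\Pi_{\mathcal C}g\|^2$, where $g\sim N(0,I_p)$ and $\Pi_{\mathcal C}$ is the projection onto $\mathcal C$. Define

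$$n^*=\max_\sigma\operatorname{sd}(R^{1/2}O_\sigma).\tag{3.1}$$

**Theorem 3.2.** *Under (C2), $n^*\ge p/2$ and the following statements hold.*

*(i) If $n\le n^*-1-x$ with $x\ge0$, then $\inf_{\mathcal M}\ell=-\infty$ with probability at least $1-Ke^{-x^2/(8p)}$.*

*(ii) If $n\ge n^*+1+4\sqrt{p+p^2/K}$, then an MLE exists with probability at least $1-(2/e)^{p+K}$.*

When $K\to\infty$ and $\log K=o(p)$, the transition therefore occurs at $n^*+o(p)$.

For the empty graph, $n^*=p/2$. For a perfect matching with partial correlation $\rho$, the cones are products of planar wedges. A wedge of angle $\psi$ has statistical dimension $1/2+\psi/\pi$, so

$$n^*=\frac p2\Big(1+\frac{\arcsin|\rho|}{\pi}\Big).$$

If $R^{-1}$ is proportional to $I+t\mathbf 1\mathbf 1'$, the polar of the cone with $\sigma=\mathbf 1$ shrinks to a ray as $t\to\infty$. Then $n^*\to p-1/2$, and pooling gains almost nothing.

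The next result treats fixed $K$. It shows that the term $p/\sqrt K$ in Theorem 3.2 has the right order.

**Theorem 3.3.** *Suppose that (C2) holds with $R=I_p$, that $K$ is fixed, and that $n/p\to\alpha\in(0,1)$ as $p\to\infty$. With probability tending to one:*

*(i) $\inf_{\mathcal M}\ell=-\infty$ if $\alpha\le 1/2+0.1/\sqrt K$, or if $K=2$ and $\alpha<2/3$;*

*(ii) an MLE exists if $\alpha\ge1/2+\sqrt{(\log2)/K}$, or if $K=2$ and $\alpha\ge0.89$.*

### 3.2. Accuracy and power analysis

Consider an oracle that knows every variance. It rescales the samples to unit variances, pools them, and computes the sample partial correlations $\tilde\rho_{ij}$ of all $N$ observations.

**Theorem 3.4.** *Assume (C2) and (C3), and fix $\varepsilon>0$. There is $K_0=K_0(\varepsilon,c_0)$ such that, if $n\ge n^*+\varepsilon p$ and $K_0\le K\le p$, then an MLE exists with probability tending to one as $p\to\infty$. Uniformly over all MLEs,*

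$$\sum_{i<j}(\hat\rho_{ij}-\tilde\rho_{ij})^2=O_{\mathsf P}(1).$$

The variances of the oracle estimates add up to order $p/K$, so the difference is negligible when $K=o(p)$. As $n/p$ crosses $n^*/p$, the global likelihood fit thus passes directly from nonexistence to oracle accuracy.

Let $\mathcal A_2=\{(i,j):i<j,\ \rho_{ij}\ne0\}$ be the common substructure, and put $\lambda=\sqrt{\log p/(N-p+2)}$.

**Corollary 3.2.** *In the setting of Theorem 3.4, let $|\mathcal A_2|\asymp p^\theta$ with $1\le\theta<2$, and let $K=o(p^{\theta-1}\log p)$. Suppose that $|\rho_{ij}|\ge\delta\lambda$ on $\mathcal A_2$, and fix $\sqrt{4-2\theta}<\tau<\delta$. For the estimator $\{(i,j):i<j,\ |\hat\rho_{ij}|\ge\tau\lambda\}$ of $\mathcal A_2$, the false discovery proportion tends to zero and the proportion of edges found tends to one, in probability.*

This is the signal level in Theorem 3.4 of Liu (2017), with $N-p+2$ in place of the total sample size.

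### 3.3. Results for the corrected estimator

Let $B_k=-\log\int\sqrt{f_kf_k^0}$ be the Bhattacharyya distance between the densities of $N(0,\Omega_k^{-1})$ and $N(0,\Sigma_k)$. Put $\bar B=\operatorname{av}_kB_k$ and $\nu=\max_i(R^{-1})_{ii}$.

**Theorem 3.5.** *Suppose that (C2) holds.*

*(i) Let $\kappa<n/(n+1)$. For every $K$ and $R$, $\inf_{\mathcal M}\ell_\kappa=-\infty$ with positive probability. For suitable $R$ this probability is arbitrarily close to one.*

*(ii) Let $\kappa>1$. There is a constant $C_\kappa$ such that, if $n\ge C_\kappa(1+p/K)$, the corrected estimator exists almost surely, and any measurable choice of it satisfies*

$$\mathsf E\bar B\le C_\kappa\frac{(p^2+Kp)\log(N\nu)}{N}.$$

The dimension of $\mathcal M$ is $p(p-1)/2+Kp$, so this is the parametric rate up to a logarithm. It holds at the same order of sample size, $n\asymp1+p/K$, that a common precision matrix requires for existence.

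## 4. Discussion

The results of Section 3.1 extend to a differential substructure made of perturbed nodes. Suppose that all pairs meeting a set $J$ of $q<n$ nodes are left free. The likelihood factors into the marginal law on $J$ and the regression of the other variables on $J$. Only the residual precision matrices are tied. The results therefore apply to the residuals, with $(n-q,p-q)$ in place of $(n,p)$.

Imposing a known sparse graph need not restore pooling. Take a band graph of bandwidth at least $n$, assume (C1), and let $p>Kn$. For each $i>n$ choose $v_i\in\ker X_1$ supported on $\{i-n,\ldots,i\}$, with $i$th entry one. With coordinate vectors $\mathbf e_i$, set

$$W=t^{-2}\sum_{i\le n}\mathbf e_i\mathbf e_i'+\sum_{i>n}v_iv_i',\qquad D_1=tI,\qquad D_k=I\quad(k>1).$$

Then $\det W=t^{-2n}$ and the traces in (1.1) stay bounded as $t\to\infty$. Hence $\ell=O(1)+2(n-p/K)\log t\to-\infty$. Each sample must exceed the bandwidth, just as in separate estimation.

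We have not determined the exact critical ratio for fixed $K$. When $K=2$ and $R=I_p$, Theorem 3.1 reduces this question to the storage capacity of a parity machine with two hidden units. Barkai et al. (1990) studied that problem by nonrigorous methods, and our constant $0.89$ corresponds to the counting bound of Mitchison and Durbin (1989). We also leave open the uniqueness and computation of the estimators, and entrywise inference from the corrected one.

## 5. Proof

The lemmas used below are in Section 5.6. Under (C2), equivariance allows us to assume that $\Sigma_k=R$. We then write $X_k=Z_kR^{1/2}$, where $Z_k$ has independent standard normal entries.

### 5.1. Proof of Theorem 3.1 and Corollary 3.1

If $H=K$, Lemma 5.1 gives a sign pattern $\sigma$ and vectors $u_k\in\ker X_k$ in the interior of $O_\sigma$. Write $u_k=D_k\sigma$ and take $W=I+t\sigma\sigma'$. The traces in (1.1) do not depend on $t$, while $\det W=1+tp$. This proves (i).

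For (ii), (C1) and compactness show that Lemma 5.2 applies with $s=n$, $h=H$ and some $b>0$. In its notation, normalize so that $a_i=1$. On the set $\{F(D)\le F(I)\}$, inequality (5.8) bounds every $q_i$ away from zero. Hence $\log\det M(D)$ is bounded below there, and $-\sum_{k,i}\log d_{ki}^2$ is bounded above. Since $d_{ki}^2\le K$, every $d_{ki}$ is bounded away from zero. The set is compact, so $F$ attains its minimum.

By Lemma 5.1, each sample fails to be blind to exactly $2^pQ_{n,p}$ patterns. Thus $KQ_{n,p}<1$ forces $H=K$. For $n\le p/2$, Hoeffding's inequality gives $Q_{n,p}<\exp\{-2(p/2-n)^2/p\}$, which proves the corollary.

Finally let $K=2$. If $2n>p$, parts (i) and (ii) cover all values of $H$. If $2n<p$, then $Q_{n,p}<1/2$ and $H=2$. ∎

### 5.2. Proof of Theorem 3.2

Put $\mathcal C_\sigma=R^{1/2}O_\sigma$. We first show that the average of $\operatorname{sd}(\mathcal C_\sigma)$ over $\sigma$ is $p/2$, a special case of a result of Klivans and Swartz (2011). Write $\Pi_{\mathcal C_\sigma}g=R^{1/2}u$, and let $J_\sigma(g)$ be the support of $u$. By Stein's identity,

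$$\operatorname{sd}(\mathcal C_\sigma)=\mathsf E\langle g,\Pi_{\mathcal C_\sigma}g\rangle=\mathsf E|J_\sigma(g)|.$$

For almost every $g$, each set $J$ equals $J_\sigma(g)$ for exactly one $\sigma$. Indeed, regress $g$ on the columns of $R^{1/2}$ indexed by $J$. The optimality conditions require $\sigma$ to agree with the signs of the coefficients on $J$. Off $J$, they require it to oppose the signs of the inner products between the columns and the residual. Hence $\sum_\sigma|J_\sigma(g)|=p2^{p-1}$, and $n^*\ge p/2$.

For (i), take $\sigma$ attaining $n^*$. If sample $k$ is not blind to $\sigma$, Lemma 5.1 shows that the row space of $Z_k$ meets $R^{-1/2}O_\sigma$ nontrivially. This cone is the negative of the polar of $\mathcal C_\sigma$, so its statistical dimension is $p-n^*$. The row space has the law of the kernel of a $(p-n)\times p$ standard Gaussian matrix. Since

$$\sqrt{p-n-1}-\sqrt{p-n^*}\ge x/(2\sqrt p),$$

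Lemma 5.3 bounds the probability by $e^{-x^2/(8p)}$. A union bound over $k$ and Theorem 3.1(i) prove the claim.

For (ii), we have $\sqrt{n-1}-\sqrt{n^*}\ge2\sqrt{1+p/K}$. By Lemma 5.3, a given sample is blind to a given pattern with probability at most $e^{-2(1+p/K)}$. By independence,

$$\mathsf P(H>K/2)\le2^p2^Ke^{-(K+p)}.$$

Since $n>p/2$, Theorem 3.1(ii) applies when $H\le K/2$. ∎

### 5.3. Proof of Theorem 3.3

By sign symmetry and Lemma 5.1, a sample is blind to a given pattern with probability $1-Q_{n,p}$. For $\alpha>1/2$, this is at most $\exp\{-pL(\alpha)+o(p)\}$, where

$$L(\alpha)=\log2+\alpha\log\alpha+(1-\alpha)\log(1-\alpha)\ge2(\alpha-1/2)^2.$$

Thus $\mathsf P(H>K/2)\to0$ if $(\lfloor K/2\rfloor+1)L(\alpha)>\log2$. Together with $2L(0.89)>\log2$, this proves (ii).

For (i), put $m=p-n$. The kernels are distributed as the column spaces of independent $p\times m$ standard Gaussian matrices $A_k$.

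First let $K=2$, and choose a nonzero $u_1\in\ker X_1$ supported on the first $n+1$ coordinates. By Cover's count and sign symmetry, some vector of $\ker X_2$ has the same signs on these coordinates with probability $Q_{m,n+1}$. This tends to one when $\alpha<2/3$. The two vectors then lie in a common closed orthant, so $H=2$.

For general $K$, adding rows only shrinks the kernels. We may therefore assume that $m/p\to\mu=1/2-0.11/\sqrt K$. Let $J=\{1,\ldots,\lfloor p/2\rfloor\}$, $v=\mathbf 1_J/\sqrt{|J|}$ and $\Pi=I-vv'$. Rotate the columns of $A_k$ so that only the first entry of $v'A_k$ is nonzero. The kernel is then spanned by

$$z_k=\chi_kv+\Pi\xi_k\quad\text{and the columns of }\Pi G_k.$$

Here $\chi_k$ has the chi distribution with $m$ degrees of freedom, $\xi_k\in\mathbb R^p$ and $G_k\in\mathbb R^{p\times(m-1)}$ are standard Gaussian, and all are independent. Set $\sigma_i=1$ on $J$ and $\sigma_i=\operatorname{sign}(\sum_l\xi_{li})$ off $J$.

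Fix $k$. If sample $k$ is not blind to $\sigma$, some $y$ in the interior of $O_\sigma$ satisfies $y'z_k=0$ and $G_k'\Pi y=0$. Let

$$T=\{\Pi y/\|\Pi y\|:y\in\operatorname{int}O_\sigma,\ y'z_k=0\},$$

which is independent of $G_k$. If $T$ is empty there is nothing to prove. Otherwise we bound its Gaussian width.

Take an independent $g\sim N(0,I_p)$ and $t>0$. Let $\zeta$ be the projection of $\Pi(g-t\xi_k)$ onto $O_\sigma$. For $y$ as in the definition of $T$,

$$\begin{aligned}\langle g,\Pi y\rangle&=\langle\Pi(g-t\xi_k),y\rangle-t\chi_k\langle v,y\rangle\\&\le\|\Pi\zeta\|\,\|\Pi y\|+(\langle\zeta,v\rangle-t\chi_k)\langle v,y\rangle.\end{aligned}\tag{5.1}$$

Put $a=t/\sqrt{1+t^2}$ and $f(r)=\arcsin r+r\sqrt{1-r^2}$. Standard normal variables $U,V$ with correlation $-r$ satisfy $\mathsf E\{(U\operatorname{sign}V)_+^2\}=1/2-f(r)/\pi$. Since $\Pi$ changes $g-t\xi_k$ by $O_{\mathsf P}(1)$ in norm, the law of large numbers gives

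$$\frac{\langle\zeta,v\rangle^2}{p(1+t^2)}\to\frac1{4\pi},\qquad\frac{\|\Pi\zeta\|^2}{p(1+t^2)}\to\frac12-\frac{f(a/\sqrt K)}{2\pi}-\frac1{4\pi}.$$

At $a^2=1/(4\pi\mu)$ we have $0.398<a<0.435$, and hence

$$\frac{f(a/\sqrt K)}{2\pi}\ge\frac{1.95a}{2\pi\sqrt K}>\frac{0.12}{\sqrt K}>\frac12-\mu.$$

Choose $a$ slightly larger. The first limit is then below $\mu a^2$, and the second is below $\mu(1-a^2)$. With probability tending to one, the last term of (5.1) is negative and $\|\Pi\zeta\|\le(1-c)\sqrt m$, where $c>0$ depends on $K$.

The supremum of $\langle g,\cdot\rangle$ over $T$ never exceeds $\|g\|$. Consequently $w(T)\le(1-c)\sqrt m+o_{\mathsf P}(\sqrt p)$. Lemma 5.3, applied conditionally to $G_k'$, shows that sample $k$ is blind to $\sigma$ with probability tending to one. As $K$ is fixed, $\mathsf P(H=K)\to1$. ∎

### 5.4. Proof of Theorem 3.4 and Corollary 3.2

Constants in this proof depend only on $\varepsilon$ and $c_0$. Recall that $p/2<n<p$. Put $s=\lceil p/200\rceil$ and $h=\lfloor K/400\rfloor$.

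We first check the hypotheses of Lemma 5.2. Apply Lemma 5.3 with $t=\sqrt n/2$ to the image under $R^{1/2}$ of each $s$-dimensional coordinate subspace. For large $p$, this gives hypothesis (a) with a constant $b$, except with probability $K\binom ps e^{-n/8}=o(1)$.

Next, $\sqrt{n-1}-\sqrt{n^*}\ge\varepsilon\sqrt p/3$ for large $p$. Apply Lemma 5.3 to $\mathcal C_\sigma$ with $t=\varepsilon\sqrt p/6$. After decreasing $b$, hypothesis (b) fails with probability at most $2^{p+K}e^{-cpK}$. This is $o(1)$ if $K_0$ is large.

Standard bounds on Gaussian singular values also give $\max_k\|S_k\|\le C$ and $\bar S\succeq cI$ with probability tending to one. We work on the intersection of these events, where Theorem 3.1(ii) gives existence. Let $(W,D)$ be any MLE, and put $M_k=D_kS_kD_k$ and $M=M(D)$. The likelihood equations are

$$W=M^{-1},\qquad(WM_k)_{ii}=1\quad\text{for all }k,i.\tag{5.2}$$

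*Step 1: the MLE is well conditioned.* Normalize so that $q_i=1$ in Lemma 5.2. Since $F(D)\le F(I)\le Cp$, that lemma gives

$$M\succeq bI,\qquad\sum_i\log a_i\le Cp.$$

Also $M\preceq C\operatorname{diag}(a_i)$, so $\log\det M\le Cp$. It follows that at most $s/2$ eigenvalues of $M$ exceed some constant $C_1$.

Suppose that, for some $k$, $d_{ki}^2>C_2$ on a set of $s$ coordinates. Intersect that coordinate subspace with the span of the eigenvectors of $M$ whose eigenvalues are at most $C_1$. The intersection has dimension at least $s/2$, and on it $v'M_kv\ge(bC_2/C_1)v'Mv$. By (5.2) and the Courant–Fischer theorem,

$$p=\operatorname{tr}(M^{-1}M_k)\ge sbC_2/(2C_1).$$

For a large constant $C_2$ this is impossible. Hence every set $J_k=\{i:d_{ki}^2>C_2\}$ has fewer than $s$ elements.

For any $v$, split $D_kv=u_1+u_2$ into its parts on $J_k$ and off $J_k$. Then

$$\|u_2\|^2\le C_2\|v\|^2,\qquad b\|u_1\|^2\le u_1'S_ku_1\le2v'M_kv+C\|v\|^2.$$

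Average over $k$ and use $M\succeq bI$. This yields

$$c\operatorname{diag}(a_i)\preceq M\preceq C\operatorname{diag}(a_i),\tag{5.3}$$

a statement that does not depend on the normalization.

Let $w_i$ be column $i$ of $W$. By (5.2) and the Cauchy–Schwarz inequality, $1\le Cd_{ki}^2\,w_i'M_kw_i$. Therefore

$$(\operatorname{av}_kd_{ki})^{-2}\le\operatorname{av}_kd_{ki}^{-2}\le CW_{ii}\le C/a_i.$$

Now renormalize so that $\operatorname{av}_kd_{ki}=1$. Then $1\le a_i\le C$, and (5.3) gives $cI\preceq W\preceq CI$.

*Step 2: comparison with the oracle.* Let $\tilde W=\bar S^{-1}$ and $E_k=D_k-I$. Put $U^2=\operatorname{av}_k\|E_k\|_F^2$ and $V=\|W-\tilde W\|_F$. Comparing $\ell$ at $(W,D)$ and at $(\tilde W,I)$ gives

$$\begin{aligned}0\ge{}&\{\operatorname{tr}(W\bar S)-\log\det(W\bar S)-p\}+\operatorname{av}_k\operatorname{tr}(WE_kS_kE_k)\\&-\operatorname{av}_k\log\det D_k^2+2\operatorname{av}_k\operatorname{tr}(E_kS_kW).\end{aligned}$$

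By Step 1, the first term is at least $cV^2$. The second is at least $cU^2$, because $W\succeq cI$ and $(S_k)_{ii}\ge b$. The third is nonnegative by Jensen's inequality. Since $\operatorname{av}_kE_k=0$, we may replace $S_kW$ in the last term by $(S_k\tilde W-I)+(S_k-R)(W-\tilde W)$. Hence, for a constant $c_1>0$,

$$c_1(U^2+V^2)\le2U(\Xi+\gamma V),\tag{5.4}$$

where

$$\Xi^2=\operatorname{av}_k\sum_i\{(S_k\tilde W)_{ii}-1\}^2,\qquad\gamma^2=\max_i\sup_{\|v\|=1}\operatorname{av}_k\{v'(S_k-R)\mathbf e_i\}^2.$$

*Step 3: bounds on $\gamma$ and $\Xi$.* Conditioning on column $i$ of $X_k$ shows that

$$(S_k-R)\mathbf e_i=\{(S_k)_{ii}-1\}R\mathbf e_i+\sqrt{(S_k)_{ii}/n}\,(R-R\mathbf e_i\mathbf e_i'R)^{1/2}g_{ki},$$

where $g_{1i},\ldots,g_{Ki}$ are independent $N(0,I_p)$ vectors. Since $K\le p$, the matrix with these columns has norm at most $3\sqrt p$, except with probability $e^{-p/2}$. Also $\max_{k,i}|(S_k)_{ii}-1|=o_{\mathsf P}(1)$. Thus $\gamma\le C/\sqrt K+o_{\mathsf P}(1)$. For large $K_0$ we have $\gamma\le c_1/2$ with probability tending to one, and (5.4) then gives $V\le4\Xi/c_1$.

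Stack the samples into $X\in\mathbb R^{N\times p}$, and let $P_k$ project onto the rows of sample $k$. Put $x_i=X\mathbf e_i$ and $y_i=X(X'X)^{-1}\mathbf e_i$. Then

$$(S_k\tilde W)_{ii}-1=x_i'(KP_k-I)y_i,\qquad\|x_i\|^2\|y_i\|^2=\bar S_{ii}\tilde W_{ii}.$$

The matrix $KP_k-I$ has trace zero. For a uniform unit vector $u\in\mathbb R^N$,

$$\mathsf E\{u'(KP_k-I)u\}^2=\frac{2\|KP_k-I\|_F^2}{N(N+2)}\le\frac2n.$$

Given $\bar S$, the law of $X$ is invariant under rotations of $\mathbb R^N$. Polarization therefore gives

$$\mathsf E(\Xi^2\mid\bar S)\le\frac2n\sum_i\bar S_{ii}\tilde W_{ii},$$

so $\Xi=O_{\mathsf P}(1)$. On $\{cI\preceq W\preceq CI\}$, the partial correlation matrix is a Lipschitz function of $W$ in Frobenius norm. This proves Theorem 3.4.

For the corollary, choose $\eta>0$ with $\sqrt{4-2\theta}<\tau-\eta$ and $\tau+\eta<\delta$. By the theorem, $|\hat\rho_{ij}-\tilde\rho_{ij}|\ge\eta\lambda$ for only $O_{\mathsf P}(Kp/\log p)=o_{\mathsf P}(p^\theta)$ pairs.

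Each $\tilde\rho_{ij}$ is distributed as an uncentered sample correlation of $m=N-p+2$ Gaussian pairs with correlation $\rho_{ij}$. If $\rho_{ij}=0$, the spherical cap bound gives $\mathsf P(|\tilde\rho_{ij}|\ge t)\le2e^{-mt^2/2}$. The expected number of null pairs with $|\tilde\rho_{ij}|\ge(\tau-\eta)\lambda$ is thus $o(p^\theta)$. Moreover, $\tilde\rho_{ij}-\rho_{ij}=O_{\mathsf P}(m^{-1/2})$ uniformly in $\rho_{ij}$. The expected number of edges with $|\tilde\rho_{ij}|<(\tau+\eta)\lambda$ is therefore also $o(p^\theta)$. Markov's inequality completes the proof. ∎

### 5.5. Proof of Theorem 3.5

(i) Let $J=\{1,\ldots,n+1\}$. Suppose that the columns $J$ of every $X_k$ have a null vector with positive entries. Use the construction of Section 5.1 with $W=I+t\mathbf 1_J\mathbf 1_J'$ and $d_{ki}=1$ off $J$. Then

$$\ell_\kappa=O(1)+\{\kappa(n+1)/n-1\}\log t\to-\infty.$$

If $R_{JJ}$ is proportional to $(I+r\mathbf 1\mathbf 1')^{-1}$, these null spaces converge in probability to the span of $\mathbf 1$ as $r\to\infty$. The event then has probability tending to one. It has positive probability for every $R$, since nondegenerate Gaussian laws are equivalent.

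(ii) We compare the penalty with a prior mass, following the idea of Barron and Cover (1991) and Zhang (2006). Constants depend only on $\kappa$. Fix $\beta$ with $\max(1/2,1/\kappa)<\beta<1$. Write $\Omega_0=R^{-1}$, let $\ell^0$ be the value of $\ell$ at the truth, and put $A=(p^2+Kp)\log(N\nu)$. Define

$$\phi(\Omega)=\log\det(I+\Omega)-\tfrac12\log\det\Omega,\qquad\bar\phi=\operatorname{av}_k\phi(\Omega_k).$$

We have

$$2B_k=\log\det\frac{\Omega_k+\Omega_0}{2}-\frac12\log\det(\Omega_k\Omega_0).$$

Since $\Omega_0\succeq I/p$ and $\det\Omega_0\le\nu^p$, the first of the following inequalities holds:

$$\bar\phi\le2\bar B+Cp\log(p\nu),\qquad\sum_i|\log\omega_{ii,k}|\le\sum_i\log\omega_{ii,k}+4\phi(\Omega_k).\tag{5.5}$$

For the second, note that $\max(0,-\log x)$ is convex, that the eigenvalues $\lambda_j$ of $\Omega_k$ majorize its diagonal, and that $\sum_j|\log\lambda_j|\le2\phi(\Omega_k)$.

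*Step 1: a prior.* Let $\mu(dW)=(\det W)^{-(p+1)/2}dW$ on the positive definite cone. This measure is invariant under congruence. The substitution $Y=(I+W)^{-1}$ gives

$$\int e^{-2(p+1)\phi(W)}\mu(dW)=\int_{0\prec Y\prec I}\{\det Y\det(I-Y)\}^{(p+1)/2}dY\le1.$$

The expansion $\det(I+DWD)=\sum_J\det W_{JJ}\prod_{i\in J}d_i^2$ shows that $\phi(DWD)$ is convex in $(\log d_i)$. For $\Omega_k=D_kWD_k$, it follows that $\bar\phi\ge\phi(\bar DW\bar D)$, where $\bar D=\prod_kD_k^{1/K}$.

Let $\pi(d)$ be the probability density on $(0,\infty)$ proportional to $\min(1,d^{-\beta\kappa})$. This is where $\kappa>1$ is needed. By invariance of $\mu$, the measure

$$d\mathcal P=e^{-2(p+1)\bar\phi}\,\mu(dW)\prod_{k,i}\pi(d_{ki})\,\mathrm dd_{ki}$$

has total mass at most one.

The likelihood ratio $\Lambda=e^{-N(\ell-\ell^0)/2}$ satisfies $\mathsf E\Lambda=1$ and $\mathsf E\Lambda^{1/2}=e^{-N\bar B}$. By Hölder's inequality, $\mathsf E\Lambda^\beta\le e^{-2(1-\beta)N\bar B}$. Hence

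$$\mathcal Z=\int\Lambda^\beta e^{2(1-\beta)N\bar B}d\mathcal P\quad\text{satisfies}\quad\mathsf E\mathcal Z\le1.\tag{5.6}$$

*Step 2: localization.* Fix any point of $\mathcal M$. Represent it with $W_{ii}=1$, so that $d_{ki}^2=\omega_{ii,k}$ and $W\preceq pI$. Put $\eta=1/(4Np^3)$, and consider all $(W^\circ,D^\circ)$ such that

$$(1-2\eta)W\preceq W^\circ\preceq(1-\eta)W,\qquad0\le d^\circ_{ki}-d_{ki}\le\eta\min(1,d_{ki}).$$

By invariance, the set of $W^\circ$ has $\mu$-measure at least $(\eta/p)^{p(p+1)/2}$. The interval for $d_{ki}^\circ$ has $\pi$-mass at least $c\eta e^{-\beta\kappa|\log d_{ki}|}$.

For a diagonal matrix $E$ with $\|E\|\le\eta$,

$$(D_k+E)W(D_k+E)\preceq(1+\eta)D_kWD_k+2p\eta I.$$

The same holds with $D_k$ and $D_k+E$ interchanged. Thus $\Omega_k^\circ=D_k^\circ W^\circ D_k^\circ$ satisfies

$$\Omega_k^\circ\preceq\Omega_k+2p\eta I,\qquad\Omega_k\preceq(1+C\eta)\Omega_k^\circ+2p\eta I,\qquad\Big|\log\frac{\det\Omega_k^\circ}{\det\Omega_k}\Big|\le Cp\eta.$$

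Since $I\preceq p\Omega_0$, the quantities $\bar B$ and $\bar\phi$ change by at most $Cp^3\eta\le C/N$ on this neighborhood. The function $\ell$ increases by at most $(C+\operatorname{tr}\bar S)/N$. Restricting the integral in (5.6) to the neighborhood gives

$$\begin{aligned}\log\mathcal Z\ge{}&-\frac{\beta N}2(\ell-\ell^0)+2(1-\beta)N\bar B-2(p+1)\bar\phi\\&-\frac{\beta\kappa}2\sum_{k,i}|\log\omega_{ii,k}|-CA-\operatorname{tr}\bar S.\end{aligned}$$

*Step 3: conclusion.* Apply (5.5). The sum of the $\log\omega_{ii,k}$ combines with $\ell$ to give exactly $\ell_\kappa$. The terms in $\bar\phi$ cost at most $C(p+K)\bar B+CA$. If $N\ge C_\kappa(p+K)$, we obtain, simultaneously for all points of $\mathcal M$,

$$\frac{\beta N}2(\ell_\kappa-\ell^0)\ge(1-\beta)N\bar B-CA-\operatorname{tr}\bar S-\log\mathcal Z.\tag{5.7}$$

The sublevel sets of $\bar B$ in $\mathcal M$ are compact, and $\mathcal Z<\infty$ almost surely. Hence a minimizer exists almost surely. Comparison with the truth shows that it satisfies

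$$N(\ell_\kappa-\ell^0)\le\kappa Kp\log\nu\le CA.$$

Take expectations in (5.7), using $\mathsf E\operatorname{tr}\bar S=p$ and $\log\mathcal Z\le\mathcal Z$. This gives $\mathsf E\bar B\le CA/N$. ∎

### 5.6. Technical lemmas

**Lemma 5.1.** *Under (C1), the following are equivalent: sample $k$ is blind to $\sigma$; $\ker X_k$ meets the interior of $O_\sigma$; the row space of $X_k$ misses the interior of $O_\sigma$. These statements fail for exactly $2^pQ_{n,p}$ patterns.*

*Proof.* The first and third statements are equivalent by Gordan's theorem of the alternative, and the second implies the first. Now let $u\in O_\sigma\cap\ker X_k$ be nonzero. By (C1), it has at least $n+1$ nonzero entries, and the corresponding columns span $\mathbb R^n$. Hence some $v\in\ker X_k$ agrees with $\sigma$ off the support of $u$. For small $t>0$, $u+tv$ lies in the interior of $O_\sigma$.

The count is Cover's (1965) theorem: $p$ vectors in general position in $\mathbb R^n$ admit exactly $2\sum_{j<n}\binom{p-1}j$ strict sign patterns under linear functionals. ∎

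**Lemma 5.2.** *Let $1\le s\le p$ and $0\le h<K$ be integers, and let $b>0$. Assume that:*

*(a) $u'S_ku\ge b\|u\|^2$ for all $k$ and all $u$ with at most $s$ nonzero entries;*

*(b) for each $\sigma$, the same inequality holds throughout $O_\sigma$ for at least $K-h$ values of $k$.*

*Put $a_i=\operatorname{av}_kd_{ki}^2$, and let $Kq_i$ be the sum of the $K-h$ smallest of $d_{1i}^2,\ldots,d_{Ki}^2$. Then $M(D)\succeq b\operatorname{diag}(q_i)$ and*

$$F(D)\ge p\log\frac b2+\Big(\frac sp-\frac hK\Big)\sum_{i=1}^p\log\frac{a_i}{q_i}.\tag{5.8}$$

*Proof.* If $v\in O_\sigma$, then $D_kv\in O_\sigma$ for every $k$. Summing over the indices supplied by (b) gives $v'M(D)v\ge b\sum_iq_iv_i^2$.

Let $|J|=s$. By (a), $M(D)_{JJ}\succeq b\operatorname{diag}(a_i:i\in J)$. By the first claim, the Schur complement of this block dominates $b\operatorname{diag}(q_i:i\notin J)$. Therefore

$$\det M(D)\ge b^p\prod_{i\in J}a_i\prod_{i\notin J}q_i.$$

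Averaging the logarithm over all such $J$ gives

$$\log\det M(D)\ge p\log b+\sum_i\Big\{\frac sp\log a_i+\Big(1-\frac sp\Big)\log q_i\Big\}.$$

Apply Jensen's inequality separately to the $h$ largest and the $K-h$ smallest values of $d_{ki}^2$. Since the binary entropy is at most $\log2$,

$$\operatorname{av}_k\log d_{ki}^2\le\frac hK\log a_i+\Big(1-\frac hK\Big)\log q_i+\log2.$$

Sum over $i$ and subtract to obtain (5.8). ∎

**Lemma 5.3** (Gordon 1988, combined with Gaussian concentration). *Let $T$ be a nonempty subset of the unit sphere of $\mathbb R^p$, and put $w(T)=\mathsf E\sup_{u\in T}\langle g,u\rangle$ with $g\sim N(0,I_p)$. If $Z$ is an $m\times p$ standard Gaussian matrix, then for $t\ge0$,*

$$\mathsf P\Big\{\inf_{u\in T}\|Zu\|\le\sqrt{m-1}-w(T)-t\Big\}\le e^{-t^2/2}.$$

*If $T$ consists of the unit vectors of a closed convex cone $\mathcal C$, then $w(T)\le\sqrt{\operatorname{sd}(\mathcal C)}$.*

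## References

[1] Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 3, 224–294.

[2] Barkai, E., Hansel, D. and Kanter, I. (1990). Statistical mechanics of a multilayered neural network. *Physical Review Letters*, 65, 2312–2315.

[3] Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37, 1034–1054.

[4] Buhl, S. L. (1993). On the existence of maximum likelihood estimators for graphical Gaussian models. *Scandinavian Journal of Statistics*, 20, 263–270.

[5] Candès, E. J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Annals of Statistics*, 48, 27–42.

[6] Carter, J. S. (2025). Existence and optimisation of the partial correlation graphical lasso. Preprint.

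[7] Carter, J. S., Rossell, D. and Smith, J. Q. (2024). Partial correlation graphical LASSO. *Scandinavian Journal of Statistics*, 51, 32–63.

[8] Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 14, 326–334.

[9] Danaher, P., Wang, P. and Witten, D. (2014). The joint graphical lasso for inverse covariance estimation across multiple classes. *Journal of the Royal Statistical Society, Series B*, 76, 373–397.

[10] Drton, M., Kuriki, S. and Hoff, P. (2021). Existence and uniqueness of the Kronecker covariance MLE. *Annals of Statistics*, 49, 2721–2754.

[11] Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Mathematics*, 1317, 84–106.

[12] Guo, J., Levina, E., Michailidis, G. and Zhu, J. (2011). Joint estimation of multiple graphical models. *Biometrika*, 98, 1–15.

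[13] Hara, S. and Washio, T. (2013). Learning a common substructure of multiple graphical Gaussian models. *Neural Networks*, 38, 23–38.

[14] Højsgaard, S. and Lauritzen, S. L. (2008). Graphical Gaussian models with edge and vertex symmetries. *Journal of the Royal Statistical Society, Series B*, 70, 1005–1027.

[15] Homs, R., Kuznetsova, O. and Stolz, B. J. (2026). A computational approach to maximum likelihood thresholds for colored Gaussian graphical models. arXiv:2609.02382.

[16] Klivans, C. J. and Swartz, E. (2011). Projection volumes of hyperplane arrangements. *Discrete and Computational Geometry*, 46, 417–426.

[17] Liu, W. (2017). Structural similarity and difference testing on multiple sparse Gaussian graphical models. *Annals of Statistics*, 45, 2680–2707.

[18] Manly, B. F. J. and Rayner, J. C. W. (1987). The comparison of sample covariance matrices using likelihood ratio tests. *Biometrika*, 74, 841–847.

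[19] Mitchison, G. J. and Durbin, R. M. (1989). Bounds on the learning capacity of some multi-layer networks. *Biological Cybernetics*, 60, 345–365.

[20] Müller, S., Feliu, E., Regensburger, G., Conradi, C., Shiu, A. and Dickenstein, A. (2016). Sign conditions for injectivity of generalized polynomial maps with applications to chemical reaction networks and real algebraic geometry. *Foundations of Computational Mathematics*, 16, 69–97.

[21] Ren, Z., Kang, Y., Fan, Y. and Lv, J. (2019). Tuning-free heterogeneous inference in massive networks. *Journal of the American Statistical Association*, 114, 1908–1925.

[22] Uhler, C. (2012). Geometry of maximum likelihood estimation in Gaussian graphical models. *Annals of Statistics*, 40, 238–261.

[23] Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Annals of Statistics*, 34, 2180–2210.
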